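# Exactly Fair Bandits with Overlapping Exposure Floors: Minimax Regret without a Descent Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Exposure contracts often require each of several overlapping groups of arms to receive a minimum number of pulls in every period. For per-arm floors, Shihab, Mondal and Sharma (2026) proved that the minimax regret is $\Theta(\sqrt{KR})$, where $K$ is the number of arms and $R$ the number of nonmandatory rounds. For overlapping groups their square-root bound needs cover slack and a descent condition, and they left the unconditional rate open.

We give an algorithm that meets every satisfiable system of group floors exactly and has regret at most $12\sqrt{KR}+3K\gamma$ against the best fair allocation. The rounding radius $\gamma$ is bounded in terms of the groups alone, and there is no per-period cost. A matching lower bound gives the minimax rate $\Theta(\min\{R,\sqrt{KR}+K\gamma\})$ for $\gamma\le2^{K/10}$. If each arm lies in at most two groups, regret $O(\sqrt{KR})$ is attained in polynomial time. With three groups per arm, linear regret can be unavoidable at horizons exponential in $K$. Finally, under the earlier slack assumption with margin $\sigma$, a deterministic polynomial-time rule has regret $O(\sqrt{KR}+BK/\sigma)$ against the fractional optimum over $B$ periods. It needs no descent condition, and both terms are necessary.

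## 1 Introduction

A platform that promises exposure to categories of providers must keep each promise within the period for which it was made. The categories usually overlap, so one recommendation can count toward several promises. The cheapest way to keep them all depends on rewards that the platform has yet to learn.

Shihab, Mondal and Sharma (2026), henceforth SMS, model this as a stochastic bandit whose horizon $T$ is divided into $B$ blocks, each with its own floors. Their main result concerns floors on individual arms. These can be met exactly at minimax regret $\Theta(\sqrt{KR})$, where $R$ counts the rounds the floors leave free. For overlapping groups, their plan-sampling rule has regret

$$O\Bigl(\sqrt{KT\log(KT)}+B\bigl(\sigma^{-2}\log(KT)+K/\sigma\bigr)\Bigr)\tag{1}$$

against the best fractional plan. This assumes that the floors can be covered with a fraction $\sigma$ of each block to spare. It also assumes two descent inequalities along the run of the algorithm, one of which involves the unknown means. SMS pose their removal as an open problem.

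We extend the main theorem of SMS to arbitrary overlapping floors and solve that problem. Their rule repeatedly optimizes over what remains of a block. Ours optimizes over allocations of the *whole* block and follows each optimistic solution for a short time. The accumulated plan is then an average of fair allocations. Actual pulls stay $\gamma$ behind the plan on each arm, which leaves room to finish the block at a random fair allocation whose mean is exactly the plan. Because this rounding is unbiased, its cost does not accumulate over blocks. The lag is paid for once per arm, and the regret is $O(\sqrt{KR}+K\gamma)$.

The second term cannot be removed. It is negligible when each arm lies in at most two groups and can be exponential in $K$ at three. Cover slack excludes this behavior, and under it we replace (1) by $O(\sqrt{KR}+BK/\sigma)$. Table 1 in Appendix A lists the results.

The scope of these claims is as follows. For per-arm floors our minimax bound recovers the rate of SMS, which is already optimal. For general groups the main algorithm solves integer programs, as any exactly fair policy must. Polynomial time is claimed only in Corollary 3 and Theorem 6(i). We report no experiments.

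## 2 Related Work

SMS is the direct predecessor of this paper, and the model, the cover slack and the fractional benchmark are theirs. Besides the results above, they obtain $\widetilde\Theta(\sqrt{KT})$ for disjoint groups. They also use Beck–Fiala rounding to compete with a group plan supplied in advance, and to implement a planner that commits once per block. Their work builds on the per-arm quotas of Patil et al. (2021).

Celis et al. (2018) impose group constraints on the distribution from which an arm is drawn, and Agrawal and Devanur (2014) satisfy convex constraints approximately on average. Neither requires exact integer counts in each period. A block also resembles a round of a combinatorial semi-bandit (Kveton et al. 2015), particularly the integer-valued model of Nakamura et al. (2025). In those models the allocation is chosen before its feedback arrives. A block can be as long as the horizon, so here the learner must adapt inside it.

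We use the UCB index (Auer, Cesa-Bianchi and Fischer 2002) and the MOSS index (Audibert and Bubeck 2009) with a running horizon, as in Degenne and Perchet (2016). Separating underestimation from overestimation is the usual MOSS argument, which Ye et al. (2025) carry over to semi-bandits. Tracking a cumulative plan appears in Garivier and Kaufmann (2016), and counting doublings of sample sizes in Jaksch, Ortner and Auer (2010). Mean-preserving rounding under hard constraints is studied by Gandhi et al. (2006) and Ercan (2026). Our exchange argument follows the use of sign-compatible decompositions in integer programming (Cook et al. 1986; Onn 2010). The degree-two case adapts the closed-walk description of toric ideals of graphs (Villarreal 1995). The lower bound encodes large numbers by repeated doubling, as De Loera and Onn (2006) do.

## 3 Problem Setup and the Rounding Radius

There are $K\ge2$ arms. Arm $i$ yields independent, identically distributed rewards in $[0,1]$ with mean $\mu_i$. The groups form a family $\mathcal G$ of subsets of $[K]$, with group-by-arm incidence matrix $A$. The *arm degree* $t$ is the largest number of groups containing one arm. We write $y(g)=\sum_{i\in g}y_i$. Proofs are in Appendix B.

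Block $b$ has length $H_b$ and integer floors $f_{b,g}\ge0$, and $T=\sum_bH_b$. Lengths and floors are fixed in advance and revealed when the block starts. The fair allocations of the block are

$$\mathcal N_b=\{n\in\mathbb Z_{\ge0}^K:\ n([K])=H_b,\ \ n(g)\ge f_{b,g}\ \text{for all } g\in\mathcal G\}.$$

We assume only that $\mathcal N_b\neq\emptyset$. A policy is *fair* if its vector $n_b$ of pull counts in block $b$ lies in $\mathcal N_b$ almost surely, for every $b$. Put

$$V=\sum_b\langle\mu,n_b\rangle,\qquad \mathrm{OPT}=\sum_b\max_{n\in\mathcal N_b}\langle\mu,n\rangle,\qquad \mathrm{Reg}=\mathrm{OPT}-\mathbb EV.$$

Thus $\mathrm{OPT}$ is the value of the best fair policy that knows $\mu$.

The mandatory pulls and the nonmandatory budget are

$$m_{b,i}=\min_{n\in\mathcal N_b}n_i,\qquad R_b=H_b-\sum_im_{b,i},\qquad R=\sum_bR_b\le T.$$

For per-arm floors, $R$ and $\mathrm{Reg}$ are those of SMS. Every vector in $\mathcal Z_b=\mathcal N_b-m_b$ is nonnegative and sums to $R_b$.

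**Definition 1 (Rounding radius).** The radius $\gamma(\mathcal N_b)$ is the least integer $r\ge1$ such that every $x\in\operatorname{conv}\mathcal N_b$ is the mean of a distribution on $\{n\in\mathcal N_b:\|n-x\|_\infty\le r\}$. Throughout, $\gamma$ is an integer upper bound on the radii of all blocks.

**Proposition 1 (Bounds on the radius).** For all block lengths and floors:

1. If $A$ with an added all-ones row is totally unimodular, then $\gamma(\mathcal N_b)=1$.
2. If $t\le2$, then $\gamma(\mathcal N_b)\le2$.
3. In general, $\gamma(\mathcal N_b)\le\min\{K(t+1)^{K/2},\,(2|\mathcal G|+3)^{|\mathcal G|+1}\}$.

The first case includes per-arm floors, disjoint groups, intervals, and unions of two laminar families.

## 4 Blockwise Floors on Overlapping Groups

### 4.1 LPR Algorithm and Guarantees

Let $N_i$ be the number of pulls of arm $i$ so far, mandatory pulls included. Let $\widehat\mu_{i,n}$ be the average of its first $n$ rewards. The index is $U_i=1$ if $N_i=0$, and otherwise $U_i=\min\{1,\widehat\mu_{i,N_i}+\beta(N_i)\}$. Lagged Plan Rounding (LPR) has two versions.

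- **LPR-MOSS** uses $\beta_a(n)=\sqrt{\log_+(a/n)/n}$, with $a=a_b=(R_1+\dots+R_b)/K$ in block $b$.
- **LPR-UCB** uses $\beta(n)=\sqrt{L/(2n)}$, with $L=\log(4KT/\eta)$ and $\eta\in(0,1)$.

**Algorithm 1 (LPR in block $b$).** Choose an integer $\gamma_b$ with $\gamma(\mathcal N_b)\le\gamma_b\le\gamma$. Break ties by a fixed rule.

1. Pull each arm $i$ exactly $m_{b,i}$ times. If $R_b=0$, the block is over. Otherwise set $\theta=0$ and $x=0$.
2. While $\theta<1$:
   - Choose $y\in\arg\max_{y\in\mathcal Z_b}\langle U,y\rangle$.
   - Move $(\theta,x)$ in direction $(1,y)$ until $\theta=1$ or an increasing coordinate of $x$ reaches its next integer.
   - Pull arms until the block count of each arm $i$ is $m_{b,i}+(\lfloor x_i\rfloor-\gamma_b)_+$. Update $U$.
3. Draw $z\in\mathcal Z_b$ with $\mathbb Ez=x$ and $\|z-x\|_\infty\le\gamma_b$. Complete the block counts to $m_b+z$.

Every iteration except the last increases $\sum_i\lfloor x_i\rfloor$, so there are at most $R_b+1$ iterations. LPR-MOSS needs no information about future blocks.

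For the gap-dependent bound, call positive numbers $(\Delta_i)_{i\in I}$, with $I\subseteq[K]$, *gaps* if each block has an optimal allocation $n_b^\star$ such that every $n\in\mathcal N_b$ satisfies

$$n_i\le n^\star_{b,i}\quad(i\notin I),\qquad \langle\mu,n_b^\star-n\rangle\ge\sum_{i\in I}\Delta_i(n_i-n^\star_{b,i})_+ .$$

Gaps exist whenever the block optima are unique. For per-arm floors with a unique best arm, the usual gaps of the suboptimal arms qualify.

**Theorem 2 (Exact fairness and regret for arbitrary groups).**

(i) LPR meets every floor of every block on every sample path.

(ii) LPR-MOSS satisfies
$$\mathrm{Reg}\le\min\{R,\ 12\sqrt{KR}+3K\gamma\}.$$

(iii) With probability at least $1-\eta$, LPR-UCB satisfies
$$\mathrm{OPT}-V\le4\sqrt{2KRL}+9K\gamma\log(4/\eta).$$
This remains true if the floors of each block are chosen adversarially from the past history.

(iv) For any gaps $(\Delta_i)_{i\in I}$, with probability at least $1-\eta$, LPR-UCB satisfies
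$$\mathrm{OPT}-V\le\sum_{i\in I}\frac{16L}{\Delta_i}+18K\gamma\log(4/\eta).$$

By Proposition 1, each fixed group system has regret at most $12\sqrt{KR}$ plus a constant independent of the floors, the block lengths and the number of blocks. The proof uses only that $\mathcal N_b$ consists of nonnegative integer vectors with a common sum, so it also covers exposure caps.

**Corollary 3 (Two groups per arm).** If $t\le2$, or in the totally unimodular case of Proposition 1, LPR-MOSS runs in polynomial time and has $\mathrm{Reg}\le18\sqrt{KR}$.

Running times are measured in $K$, $|\mathcal G|$, $T$ and the number of bits used for the indices. An error of $\epsilon$ per index adds at most $2\epsilon T$ to the expected regret.

### 4.2 Lower Bounds and the Optimal Rate

With three groups per arm, deciding whether $\mathcal N_b$ is empty contains exact cover by 3-sets. There is also a statistical obstruction: the first pull of a block can determine all of its counts.

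**Proposition 4 (Three groups per arm).** Let $\ell,B\ge1$ be integers, $q=2^{\ell-1}$ and $K\ge4\ell+2B+2$. There is a floor schedule with $K$ arms, arm degree three, radius at most $q$, and $B$ blocks of length $5q-1$, on which every fair policy has
$$\mathrm{Reg}\ge Bq/2\ge T/10$$
for some deterministic rewards.

Taking $B=1$ gives linear regret at a horizon of order $2^{K/4}$. Hence no bound $\mathrm{poly}(K)\,T^{1-\epsilon}$ holds for all satisfiable floors.

Let $\mathfrak M(K,R,\gamma)$ be the largest minimax regret of a floor schedule with $K$ arms, nonmandatory budget at most $R$ and radius at most $\gamma$. The policy may know the whole schedule.

**Theorem 5 (Minimax rate).** For integers $K\ge20$, $R\ge1$ and $1\le\gamma\le2^{K/10}$,
$$\mathfrak M(K,R,\gamma)=\Theta\bigl(\min\{R,\ \sqrt{KR}+K\gamma\}\bigr),$$
with universal constants. The lower bound uses arm degree at most three.

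## 5 Learning the Group Plan under Cover Slack

We now turn to the setting of (1). For $k\ge0$ let

$$P_b(k)=\{y\in\mathbb R_{\ge0}^K:\ y([K])=H_b-k,\ \ y(g)\ge f_{b,g}\ \text{for all }g\}.$$

The *cover slack* $S_b$ is the largest $k$ with $P_b(k)\ne\emptyset$. The fractional benchmark is $\mathrm{OPT}^{\rm frac}=\sum_b\max_{y\in P_b(0)}\langle\mu,y\rangle$. Besides the descent inequalities, (1) assumes $S_b\ge\sigma H_b>2K$.

Slack lets the learner round its plan upward, so no lag is needed. The fractional variant **F-LPR** works as follows. Put

$$\underline y_{b,i}=\min_{y\in P_b(K)}y_i,\qquad R'_b=H_b-K-\sum_i\underline y_{b,i}.$$

Start from $\theta=0$ and $x=\underline y_b$, and keep the block counts equal to $\lfloor x\rfloor$. If $R'_b>0$, run Step 2 with directions in $P_b(K)-\underline y_b$ and MOSS parameter $(R'_1+\dots+R'_b)/K$. Then raise the counts to $\lceil x\rceil$ and spend any remaining rounds on a fixed arm.

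**Theorem 6 (No descent condition is needed).** Suppose $S_b\ge\sigma H_b$ for every $b$, where $0<\sigma\le1$.

(i) If also $S_b\ge K$ for every $b$, then F-LPR is deterministic, fair and polynomial-time, and
$$\mathrm{OPT}^{\rm frac}-\mathbb EV\le12\sqrt{KR}+K+BK/\sigma.$$

(ii) Some deterministic fair policy has
$$\mathrm{Reg}\le28\sqrt{KT}+3K^2\sigma^{-1}\log_2(T+1).$$

Part (i) answers the question of SMS. It also removes the logarithms and the $\sigma^{-2}$ term from (1), and replaces $T$ by $R$. Part (ii) shows that, against the best fair policy, slack gives a bound free of both $\gamma$ and $B$. The term $BK/\sigma$ in part (i) is forced by the fractional benchmark, even when the means are known.

**Proposition 7 (The per-block term is necessary).** Let $2^{-K/10}\le\sigma\le1/30$ and $B\ge1$. There is an instance with $K$ arms and $B$ blocks satisfying $S_b\ge\sigma H_b>2K$ on which
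$$\mathrm{OPT}^{\rm frac}-\mathrm{OPT}\ge\frac{BK}{2400\,\sigma}.$$

## 6 Conclusion

Averaging optimistic allocations of a whole block, and rounding the average without bias, extends the $\sqrt{KR}$ rate from per-arm floors to all overlapping floors. The extra cost is $K\gamma$, and it is necessary. It leaves the rate unchanged at arm degree two and can make regret linear at degree three. Cover slack alone restores a polynomial bound. We do not know whether the additive term in Theorem 6(ii) is optimal.

## Appendix A. Summary of Results

| Floors | Benchmark | Upper bound | Lower bound |
|---|---|---|---|
| Any satisfiable | $\mathrm{OPT}$ | $O(\min\{R,\sqrt{KR}+K\gamma\})$ | Matching (Theorem 5) |
| Arm degree at most two | $\mathrm{OPT}$ | $O(\sqrt{KR})$, polynomial time | Matching for $R\ge K$ |
| $S_b\ge\max\{K,\sigma H_b\}$ | $\mathrm{OPT}^{\rm frac}$ | $O(\sqrt{KR}+BK/\sigma)$, polynomial time | Each term necessary |
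| $S_b\ge\sigma H_b$ | $\mathrm{OPT}$ | $O(\sqrt{KT}+K^2\sigma^{-1}\log(T+1))$ | $\Omega(\sqrt{KT})$ for $T\ge K$ |

Table 1: Expected regret of exactly fair policies. The square-root lower bounds are the classical ones for a bandit without floors.

## Appendix B. Proofs

### B.1 Proof of Proposition 1

We bound the radius through the moves that connect fair allocations. A sum of vectors is *conformal* if no two summands have opposite signs in any coordinate. The block index is omitted.

**Lemma 8.** Let the finite set $\mathcal N$ be the projection onto the first $K$ coordinates of $\{v\in\mathbb Z^d_{\ge0}:Wv=c\}$, and let $h\ge1$ be an integer. Suppose every integer vector in $\ker W$ is a conformal sum of integer vectors in $\ker W$ of sup-norm at most $h$. Then $\gamma(\mathcal N)\le h$.

*Proof.* Fix $x\in\operatorname{conv}\mathcal N$. Among the distributions on $\mathcal N$ with mean $x$, take one minimizing $\mathbb E\|n\|_2^2$. Suppose two support points satisfy $|n_i-n'_i|>h$ for some $i$.

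Lift both points and decompose the difference of the lifts as in the hypothesis. At least two summands are nonzero in coordinate $i$. Let $u$ be the projection of one of them, and put $u'=n'-n-u$. Conformality gives $\langle u,u'\rangle>0$. It also gives $n+u,\,n+u'\in\mathcal N$, because their lifts lie coordinatewise between the original two.

Move a small mass $\epsilon$ from each of $n,n'$ to each of $n+u,n+u'$. The mean is unchanged and the second moment falls by $2\epsilon\langle u,u'\rangle$, a contradiction. So the support has sup-norm diameter at most $h$, and each support point is within $h$ of the mean. ∎

*Part 1.* For $x\in\operatorname{conv}\mathcal N$, the polytope $\{y:Ay\ge f,\ y([K])=H,\ \lfloor x\rfloor\le y\le\lceil x\rceil\}$ contains $x$. Its vertices are integral by total unimodularity.

*Part 2.* Add at most two rows with floor zero so that every arm lies in exactly two groups. Then $\mathcal N$ is the projection of the nonnegative integer solutions of

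$$n(g)-s_g=f_g\ \text{ for all }g,\qquad \sum_gs_g=2H-\sum_gf_g.\tag{2}$$

Each column of the matrix $W$ of this system has exactly two nonzero entries, each $\pm1$.

Given an integer $d\in\ker W$, form a multigraph on the rows. For each column $e$, join its two rows by $|d_e|$ copies of an edge. Give the end at row $v$ the sign of $d_eW_{v,e}$. Since $Wd=0$, the positive and negative ends at each vertex can be paired. A pairing splits the edge copies into closed trails. The signed edge counts of each trail form a kernel vector, and these vectors sum conformally to $d$.

Choose a pairing with the most trails. If a trail contained three copies of an edge, it would traverse two in the same direction. It would then enter one vertex twice through ends of the same sign. Exchanging the partners of those two ends would split the trail in two, contradicting maximality. So Lemma 8 applies with $h=2$.

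*Part 3.* Let $W$ be the matrix of the system $An-s=f$, $n([K])=H$. Its kernel has dimension $K-1$. Every integer kernel vector is a conformal sum of *Graver elements*, the nonzero integer kernel vectors that admit no further conformal decomposition.

By Carathéodory's theorem in its orthant, a Graver element is a conformal nonnegative combination of at most $K-1$ circuits (primitive integer kernel vectors of minimal support). Either it is a circuit, or all coefficients are below one, since otherwise a circuit could be split off. By Cramer's rule, circuit entries are bounded by the largest absolute minor of $W$. Expanding along slack columns and applying Hadamard's inequality bounds this minor by $(t+1)^{K/2}$. Lemma 8 gives the first bound.

For the second, Eisenbrand, Hunkenschröder and Klein (2018) prove that the Graver elements of an $r$-row matrix with entries in $\{0,\pm1\}$ have $\ell_1$-norm at most $(2r+1)^r$. Take $r=|\mathcal G|+1$. ∎

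### B.2 Proof of Theorem 2

We first bound the index errors, and then charge the errors along the plan to actual pulls. Draw an infinite table of rewards for each arm in advance, independently of the algorithm's random choices. A *profile* is a nonincreasing function $w:\mathbb Z\to[0,1]$, extended to the reals by $w(u)=w(\lfloor u\rfloor)$.

For $a,Q>0$ define

$$\delta_i(a)=\sup_{n\ge1}\bigl(\mu_i-\widehat\mu_{i,n}-\beta_a(n)\bigr)_+,\qquad w_i^Q(n)=\min\Bigl\{1,\ \beta_{Q/K}(n)+\sup_{s\ge n}(\widehat\mu_{i,s}-\mu_i)_+\Bigr\},$$

with $w_i^Q(n)=1$ for $n\le0$. The bonus $\beta_a(n)$ is nonincreasing in $n$ and nondecreasing in $a$. Hence $w_i^Q$ is a profile, and a MOSS index with parameter $a\le Q/K$ satisfies

$$-\delta_i(a)\le U_i-\mu_i\le w_i^Q(N_i).$$

Consequently, for nonnegative vectors $y,y^\star$ with $\langle U,y\rangle\ge\langle U,y^\star\rangle$,

$$\langle\mu,y^\star-y\rangle\le\langle\delta(a),y^\star\rangle+\sum_iy_i\,w_i^Q(N_i).\tag{3}$$

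**Lemma 9 (Index errors).** We have $\mathbb E\delta_i(a)\le4/\sqrt a$. For any random $Z_i\ge0$ with $\sum_iZ_i\le Q$,
$$\mathbb E\sum_i\sum_{1\le n\le Z_i}w_i^Q(n)\le4\sqrt{KQ}.$$

*Proof.* For real $u>0$ let $D_i^\pm(u)=\sup_{s\ge u}(\pm(\widehat\mu_{i,s}-\mu_i))_+$, over integers $s$. For $v>0$, Hoeffding's lemma shows that $\exp(\pm4vs(\widehat\mu_{i,s}-\mu_i)-2sv^2)$ is a supermartingale in $s$ starting at one. Ville's inequality gives

$$\mathbb P(D_i^\pm(u)>v)\le e^{-2uv^2}.\tag{4}$$

Integrating, $\mathbb E(D_i^-(u)-c)_+\le e^{-2uc^2}\sqrt{\pi/(8u)}$ for $c\ge0$.

Split the supremum defining $\delta_i(a)$ into the range $n\ge a$ and the ranges $u_j\le n<2u_j$, where $u_j=a2^{-j-1}$ and $j\ge0$. On range $j$ the bonus is at least $c_j=\beta_a(2u_j)$, and $e^{-2u_jc_j^2}=2^{-j}$. Therefore

$$\mathbb E\delta_i(a)\le\sqrt{\frac{\pi}{8a}}\Bigl(1+\sum_{j\ge0}2^{-j}2^{(j+1)/2}\Bigr)<\frac4{\sqrt a}.$$

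For the second claim, take $a=Q/K$. We have $\sum_{n\ge1}\beta_a(n)\le\int_0^a\sqrt{\log(a/u)/u}\,du=\sqrt{2\pi a}$. By (4), for $\epsilon>0$,

$$\sum_{n\ge1}\mathbb E(D_i^+(n)-\epsilon)_+\le\int_\epsilon^\infty\sum_{n\ge1}e^{-2nv^2}\,dv\le\int_\epsilon^\infty\frac{dv}{2v^2}=\frac1{2\epsilon}.$$

Since $w_i^Q(n)\le\beta_a(n)+\epsilon+(D_i^+(n)-\epsilon)_+$, the expectation in the claim is at most $\sqrt{2\pi KQ}+\epsilon Q+K/(2\epsilon)$. Take $\epsilon=\sqrt{K/(2Q)}$ and use $\sqrt{2\pi}+\sqrt2<4$. ∎

Blocks with $R_b=0$ have no regret and are omitted below. In block $b$, let $y_b(\theta)$ be the direction in use at $\theta$, and let $N_{b,i}(\theta)$ be the sample count from which it was computed. Put $x_b(\theta)=\int_0^\theta y_b$ and $x_b=x_b(1)$. Let $z_b$ be the draw in Step 3 and $Z_i=\sum_bz_{b,i}$, so that $\sum_iZ_i=R$.

*Part (i).* The plan $x_b$ is a convex combination of points of $\mathcal Z_b$, so the draw in Step 3 exists. It satisfies $z_{b,i}\ge(x_{b,i}-\gamma_b)_+$, which is at least the number of Step 2 pulls of arm $i$. The block can therefore be completed to $m_b+z_b\in\mathcal N_b$.

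For the remaining parts, let $\mathcal F_b$ be generated by the entire reward table and the draws before block $b$. Write $\mathbb E_b$ for conditional expectation given $\mathcal F_b$. Step 2 of block $b$ is $\mathcal F_b$-measurable, and $\mathbb E_bz_b=x_b$.

**Lemma 10 (The lag is paid once).** For any profiles $w_i$ determined by the reward table, there are $\mathcal F_{b+1}$-measurable variables $Y_b\ge0$ with $|Y_b-\mathbb E_bY_b|\le K\gamma$ such that

$$\int_0^1\sum_iy_{b,i}(\theta)\,w_i(N_{b,i}(\theta))\,d\theta\le\mathbb E_bY_b,\qquad \sum_bY_b\le3K\gamma+\sum_i\sum_{n=1}^{Z_i}w_i(n).$$

*Proof.* Put $c_{b,i}=\sum_{b'<b}z_{b',i}$, and define

$$\bar w_{b,i}=\int_0^1w_i(c_{b,i}+vx_{b,i}-\gamma)\,dv,\qquad Y_b=\langle\bar w_b,z_b\rangle.$$

The vector $\bar w_b\in[0,1]^K$ is $\mathcal F_b$-measurable. So $\mathbb E_bY_b=\langle\bar w_b,x_b\rangle$ and $|Y_b-\mathbb E_bY_b|\le K\gamma$.

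The pulling rule ensures $N_{b,i}(\theta)\ge\lfloor c_{b,i}+x_{b,i}(\theta)-\gamma\rfloor$. Substituting $u=x_{b,i}(\theta)$, the contribution of arm $i$ to the integral is at most

$$\int_0^{x_{b,i}}w_i(c_{b,i}+u-\gamma)\,du=x_{b,i}\bar w_{b,i}.$$

This proves the first inequality.

For $v\in[0,1]$ we have $vx_{b,i}\ge vz_{b,i}-\gamma$. Hence

$$z_{b,i}\bar w_{b,i}\le\int_{c_{b,i}}^{c_{b,i}+z_{b,i}}w_i(u-2\gamma)\,du.$$

These intervals tile $[0,Z_i]$. The sum over blocks is therefore at most $2\gamma+1+\sum_{n=1}^{Z_i}w_i(n)$. Sum over arms and use $\gamma\ge1$. ∎

Fix a maximizer $z_b^\star$ of $\langle\mu,\cdot\rangle$ on $\mathcal Z_b$, and put $G_b=\langle\mu,z_b^\star-z_b\rangle$. Then $\mathrm{OPT}-V=\sum_bG_b$, and

$$0\le G_b\le R_b,\qquad|G_b-\mathbb E_bG_b|\le K\gamma,\qquad\mathbb E_bG_b=\int_0^1\langle\mu,z_b^\star-y_b(\theta)\rangle\,d\theta.$$

*Part (ii).* The bound $R$ is immediate. Apply (3) and Lemma 10 with $w_i=w_i^R$ to get

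$$\mathbb E_bG_b\le\langle\delta(a_b),z_b^\star\rangle+\mathbb E_bY_b.$$

Both $a_b$ and $z_b^\star$ are deterministic. By Lemma 9, the first terms have total expectation at most

$$4\sqrt K\sum_b\frac{R_b}{\sqrt{R_1+\dots+R_b}}\le8\sqrt{KR}.\tag{5}$$

Lemmas 9 and 10 give $\mathbb E\sum_bY_b\le3K\gamma+4\sqrt{KR}$. Adding the two bounds proves (ii).

*Part (iii).* Let $\mathcal E$ be the event that $|\widehat\mu_{i,n}-\mu_i|\le\sqrt{L/(2n)}$ for all $i$ and all $1\le n\le T$. It depends only on the table, and Hoeffding's inequality gives $\mathbb P(\mathcal E)\ge1-\eta/2$. Condition on a table in $\mathcal E$. Then $0\le U_i-\mu_i\le\rho(N_i)$, where $\rho(n)=\min\{1,\sqrt{2L/n}\}$ for $n\ge1$ and $\rho(n)=1$ otherwise. Each chosen direction $y$ satisfies

$$\langle\mu,z_b^\star-y\rangle\le\langle U-\mu,\,y-z_b^\star\rangle\le\sum_i\rho(N_i)(y_i-z^\star_{b,i})_+.\tag{6}$$

Lemma 10 with $w_i=\rho$ now gives $\mathbb E_bG_b\le\mathbb E_bY_b$.

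Put $\Gamma=K\gamma$. A variable with $0\le X\le\mathbb EX+\Gamma$ has $\mathbb EX^2\le\mathbb EX(\mathbb EX+\Gamma)$, so its variance is at most $\Gamma\,\mathbb EX$. Applying this to $G_b$ and $Y_b$, the variable $J_b=G_b-2Y_b$ satisfies

$$\mathbb E_bJ_b\le-\mathbb E_bY_b,\qquad\operatorname{Var}_bJ_b\le9\Gamma\,\mathbb E_bY_b,\qquad|J_b-\mathbb E_bJ_b|\le3\Gamma.$$

Take $\lambda=1/(9\Gamma)$. Since $e^u\le1+u+u^2$ for $|u|\le1$,

$$\mathbb E_be^{\lambda J_b}\le\exp(\lambda\mathbb E_bJ_b+\lambda^2\operatorname{Var}_bJ_b)\le1.$$

By Markov's inequality, $\sum_bJ_b\le9\Gamma\log(2/\eta)$ except with probability $\eta/2$. Together with Lemma 10 and $6\le9\log2$, this gives

$$\sum_bG_b\le2\sum_i\sum_{n=1}^{Z_i}w_i(n)+9K\gamma\log(4/\eta).\tag{7}$$

By Cauchy–Schwarz, the double sum is at most $2\sqrt{2L}\sum_i\sqrt{Z_i}\le2\sqrt{2KRL}$.

For adaptively chosen floors, condition also on the adversary's own randomness. The floors of block $b$ are then $\mathcal F_b$-measurable, which is all this argument uses.

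*Part (iv).* Take $z_b^\star=n_b^\star-m_b$. Only arms in $I$ contribute to the right side of (6). Subtracting half of the inequality that defines the gaps gives

$$\tfrac12\langle\mu,z_b^\star-y\rangle\le\sum_{i\in I}\bigl(\rho(N_i)-\Delta_i/2\bigr)_+\,y_i.$$

Use the profiles $w_i=(\rho-\Delta_i/2)_+$ for $i\in I$ and $w_i=0$ otherwise. The derivation of (7) then applies to $G_b/2$. Finally,

$$\sum_{n\ge1}w_i(n)\le\int_0^{8L/\Delta_i^2}\bigl(\sqrt{2L/u}-\Delta_i/2\bigr)\,du=\frac{4L}{\Delta_i}.$$

Substituting and multiplying by two proves (iv). ∎

### B.3 Proof of Corollary 3

We apply Theorem 2(ii) with $\gamma_b=\gamma=2$. If $R\ge K$, then $6K\le6\sqrt{KR}$. Otherwise $R\le\sqrt{KR}$. This proves the regret bound.

Linear optimization over the points of $\mathcal N_b$ in an integer box takes polynomial time. In the unimodular case it is a linear program. For $t\le2$, system (2) is an integer program whose columns have $\ell_1$-norm two. Such programs, with bounds on the variables, are solvable in polynomial time (Edmonds and Johnson 1970; Schrijver 2003, Chapter 36). This implements Steps 1 and 2.

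Given polynomial-time linear optimization over a rational polytope, any rational point of it can be written as a convex combination of vertices in polynomial time (Grötschel, Lovász and Schrijver 1988, Chapter 6). Apply this to $\operatorname{conv}\{z\in\mathcal Z_b:\|z-x_b\|_\infty\le2\}$, which contains $x_b$ by Proposition 1. This implements Step 3. ∎

### B.4 Proof of Proposition 4

We construct blocks that have exactly two fair allocations, with disjoint supports.

*Arms.* For each sign $s\in\{+,-\}$, take disjoint layers $C_0^s,\dots,C_\ell^s$ with $|C_0^s|=1$ and $|C_j^s|=2$ for $j\ge1$. Add a set $F^s=\{\alpha_1^s,\dots,\alpha_B^s\}$. These are the $4\ell+2B+2$ *chain arms*. Any other arms lie in no group.

*Groups.* The groups and their floors in block $b$ are as follows, for both signs $s$.

| Group | Range | Floor |
|---|---|---|
| $C_0^+\cup C_0^-$ | | $1$ |
| $C_j^s\cup\{v\}$ | $0\le j<\ell,\ v\in C_{j+1}^{-s}$ | $2^j$ |
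| $C_\ell^+\cup C_\ell^-$ | | $2q$ |
| $F^s\cup\{v\}$ | $v\in C_\ell^{-s}$ | $q$ |
| $\{\alpha_k^+,\alpha_k^-\}$ | $1\le k\le B$ | $q$ if $k=b$, otherwise $0$ |

Every chain arm lies in exactly three groups.

*Fair allocations.* Let $n^s$ put one pull on $C_0^s$, put $2^{j-1}$ pulls on each arm of $C_j^s$ for $j\ge1$, and put $q$ pulls on $\alpha_b^s$. Its total is $H=5q-1$, and it meets every floor with equality. Hence $\sum_gf_{b,g}=3H$.

Any fair $n$ has $\sum_gn(g)\le3H$. So it also meets every floor with equality, and it uses only chain arms. The first group selects a sign $s$ with $n(C_0^s)=1$ and $n(C_0^{-s})=0$. If $n(C_j^s)=2^j$ and $n(C_j^{-s})=0$, the second row forces $n_v=2^j$ on $C_{j+1}^s$ and $n_v=0$ on $C_{j+1}^{-s}$. The fourth row then gives $n(F^{-s})=0$, and the fifth determines the counts on $F^s$.

Thus $\mathcal N_b=\{n^+,n^-\}$. This set has sup-norm diameter $q$, so its radius is at most $q$.

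*Regret.* Draw independent uniform signs $\xi_1,\dots,\xi_B$. Arm $\alpha_b^{\xi_b}$ always pays one, and all other arms pay zero. A fair policy never pulls $\alpha_b^\pm$ before block $b$, so its first pull in that block is independent of $\xi_b$. Since $n^+$ and $n^-$ have disjoint supports, that pull determines the allocation. The block has expected value $q/2$ and optimal value $q$. The regret averaged over the signs is $Bq/2\ge T/10$, so some choice of signs gives at least this much. ∎

### B.5 Proof of Theorem 5

We combine Proposition 4 with the classical lower bound. The upper bound is Theorem 2(ii).

A single block of length $R$ without floors has radius one. Its minimax regret is at least $c\min\{R,\sqrt{KR}\}$ for a universal $c>0$, by the Bernoulli construction of Auer, Cesa-Bianchi, Freund and Schapire (2002). This suffices when $R<5$.

For $R\ge5$, let $q=2^{\ell-1}$ be the largest power of two not exceeding $\min\{\gamma,R/5\}$. Put

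$$B=\min\{\lfloor K/8\rfloor,\lfloor R/(5q)\rfloor\}\ge1.$$

Then $4\ell+2B+2\le0.65K+6\le K$, so Proposition 4 applies. Its schedule has budget at most $B(5q-1)\le R$ and radius at most $\gamma$.

If $B=\lfloor R/(5q)\rfloor$ or $R/5\le\gamma$, then $Bq\ge R/10$. Otherwise $B\ge K/16$ and $q\ge\gamma/2$. In both cases the regret is at least $\min\{R,K\gamma\}/64$. The larger of the two lower bounds has the claimed order. ∎

### B.6 Proof of Theorem 6

We shrink the comparator to make room for rounding and then apply (3). Let $0<k\le S_b$, $y\in P_b(0)$ and $v\in P_b(S_b)$. Then

$$y'=(1-k/S_b)\,y+(k/S_b)\,v\in P_b(k),\qquad\langle\mu,y'\rangle\ge\langle\mu,y\rangle-k/\sigma,\tag{8}$$

because $\langle\mu,y\rangle\le H_b\le S_b/\sigma$.

*Part (i).* The final plan $x_b$ is an average of points of $P_b(K)$, so it lies in $P_b(K)$. Hence $\lceil x_b\rceil$ meets every floor and uses at most $H_b$ pulls. The block's value is at least $\langle\mu,x_b\rangle$. The block requires at most $H_b+K+1$ linear programs.

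Next, $R_b'\le R_b$. To see this, round up a point of $P_b(K)$ that minimizes coordinate $i$, and pad it on another arm. The result lies in $\mathcal N_b$, so $m_{b,i}\le\underline y_{b,i}+1$. Summing over $i$ gives the claim. In particular, $R'=\sum_bR'_b\le R$.

By (8), replacing $P_b(0)$ by $P_b(K)$ in the benchmark costs at most $BK/\sigma$. Blocks with $R'_b=0$ have no further loss. In the other blocks, integrate (3) with $Q=R'$ against a fixed maximizer of $\langle\mu,\cdot\rangle$ on $P_b(K)-\underline y_b$. As in (5), the $\delta$ terms contribute at most $8\sqrt{KR'}$ in expectation.

Let $u$ be the total increase of coordinate $i$ during Step 2 so far, over all blocks, and let $X_i$ be its final value. Then $\sum_iX_i=R'$. Earlier plans were rounded up and the current plan is tracked by its floor, so $N_i\ge\lfloor u\rfloor$. The remaining terms of (3) therefore total at most

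$$\sum_i\int_0^{X_i}w_i^{R'}(u)\,du\le K+\sum_i\sum_{1\le n\le X_i}w_i^{R'}(n).$$

By Lemma 9 this has expectation at most $K+4\sqrt{KR'}$, which proves (i).

*Part (ii): the policy.* Use the MOSS parameter $a_b=(H_1+\dots+H_b)/K$. At the start of block $b$, compute

$$n\in\arg\max_{n\in\mathcal N_b}\langle U,n\rangle,\qquad\theta_0=\min_{i:\,n_i>0}\frac{N_i+1}{n_i}.$$

If $\theta_0\ge1/2$ or $S_b<2K$, execute $n$. We regard this as following direction $n$ for all $\theta\in[0,1]$ with frozen indices.

Otherwise, follow $n$ from $x=0$ until $\theta=\theta_0$. Then continue Step 2 with directions in $P_b(2K)$, keeping the counts at $\lfloor x\rfloor$. The final plan meets all floors and has total $H_b-2K(1-\theta_0)\le H_b-K$. Round it up and fill the block. The policy is fair in both cases.

*Critical blocks.* Call a block critical if $\theta_0<1/2$. In such a block the arm attaining $\theta_0$ receives at least $N_i+1$ pulls, so $N_i+1$ at least doubles. There are therefore at most $K\log_2(T+1)$ critical blocks.

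A critical block with $S_b<2K$ has $H_b<2K/\sigma$. Charge its whole length and omit it from what follows.

In every other block, apply (3) with $Q=T$. While the direction is the initial $n$, compare it with a fixed optimum $n_b^\star\in\mathcal N_b$. Afterwards, compare with the fixed point $n_b'\in P_b(2K)$ obtained from $n_b^\star$ by (8). (Set $n_b'=0$ if $S_b<2K$.) This change of comparator costs at most $2K/\sigma$ and occurs only in critical blocks. The charges so far total at most $2K^2\sigma^{-1}\log_2(T+1)$.

*Index errors.* The $\delta$ term of block $b$ is at most $\langle\delta(a_b),n_b^\star+n_b'\rangle$. As in (5), these terms contribute at most $16\sqrt{KT}$ in expectation.

Let $u$ be the cumulative planned mass of arm $i$, with final value $X_i$, so that $\sum_iX_i\le T$. Let $N$ be the sample count behind the index in use. With current indices, $u\le N+1$. With frozen indices we have $\theta\le2\theta_0$, so $u\le N+\theta n_i\le3N+2$. In either case $N\ge\lceil(u-2)/3\rceil$. The remaining terms are at most

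$$\sum_i\int_0^{X_i}w_i^T\bigl(\lceil(u-2)/3\rceil\bigr)\,du\le2K+3\sum_i\sum_{1\le n\le X_i}w_i^T(n).$$

By Lemma 9 this has expectation at most $2K+12\sqrt{KT}$. Adding the three contributions and using $2K\le K^2$ proves (ii). ∎

### B.7 Proof of Proposition 7

We use triangles to waste $\Omega(K)$ pulls through integrality, and the chain of Section B.4 to make each wasted pull cost $\Omega(1/\sigma)$. All $B$ blocks are identical, so it suffices to treat one.

*Construction.* The hypotheses force $K\ge50$. Let $q=2^{\ell-1}$ be the largest power of two not exceeding $1/(30\sigma)$. Put $p=\lfloor K/20\rfloor$ and $M=5K$.

Take the chain with a single pair $\alpha_1^\pm$, and multiply its floors by $6M$. Add the singleton group $C_0^-$ with floor $6M$. Add $2p$ disjoint triples of new arms, with floor one on each pair inside a triple. This uses $4\ell+4+6p\le K$ arms, and any other arms lie in no group. The arms of $C_\ell^+$ pay one and all others pay zero. The block length is

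$$H=H_0+3p+M,\qquad H_0=6M(5q-1).$$

The vector $6Mn^-$ covers the chain floors and the singleton with total $H_0$. Each triple can be covered with fractional mass $3/2$ but needs two integral pulls. So the slack is at least $M$, and a fair allocation exists because $M\ge p$. From $24qM\le H\le30qM$ and $1/60<\sigma q\le1/30$, we obtain $M\ge\sigma H>2K$.

*The value of spare pulls.* For $e\ge0$, let $\psi(e)$ be the maximum of $y(C_\ell^+)$ over real $y\ge0$ on the chain arms that meet the chain and singleton floors and have total at most $H_0+e$. The function $\psi$ is concave. The fractional optimum of the block is at least $\psi(M)$, and the integral optimum is at most $\psi(M-p)$.

Adding $6M$ pulls on $C_0^-$ to $6Mn^+$ shows that $\psi(6M)\ge12qM$.

We claim that $\psi(e)\le6qe$. Each chain arm lies in three of the original groups, so the excesses of those groups over their floors sum to at most $3e$. Let $e_0$ be the excess of $C_0^+\cup C_0^-$. Let $e_{j+1}$ be the total excess of the two groups $C_j^-\cup\{v\}$ with $v\in C_{j+1}^+$. Put

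$$d_j=\max\{y(C_j^+),\ 6M2^j-y(C_j^-)\}.$$

The singleton floor gives $d_0\le e_0$. The groups between layers $j$ and $j+1$ give

$$y(C_{j+1}^+)=2\bigl(6M2^j-y(C_j^-)\bigr)+e_{j+1},\qquad6M2^{j+1}-y(C_{j+1}^-)\le2y(C_j^+).$$

Hence $d_{j+1}\le2d_j+e_{j+1}$, and so $y(C_\ell^+)\le d_\ell\le2^\ell\cdot3e=6qe$, as claimed.

*The gap.* By concavity,

$$\psi(M)-\psi(M-p)\ge p\,\frac{\psi(6M)-\psi(M)}{5M}\ge pq\ge\frac K{40}\cdot\frac1{60\sigma}.$$

Summing over the $B$ blocks completes the proof. ∎
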